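# The Optimal Convergence Rate of Adversarial Random Forests Is Set by a Fractional Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast adversarial random forests can estimate a density. The method, which fits independent marginals in each leaf, has so far been analyzed only for consistency. For every positive analytic density with some dependence between features, we show that its best mean integrated squared error is $n^{-4/(4+\tau^*)}$ up to logarithms. Here $\tau^*$ is the fractional vertex cover number of the conditional independence graph. Any split criterion attains this rate once leaf shapes are constrained and thresholds are randomly perturbed, and the graph need not be known. The lower bound holds for every forest, even one designed with knowledge of the density, under sample splitting and an accuracy condition on the leaf estimators. For a single tree the rate is $n^{-2/(2+\tau^*)}$. We also prove consistency with no assumption on the density, and minimax optimality for Hölder smoothness up to four.

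## 1 INTRODUCTION

A multivariate density is hard to estimate, but a product of univariate densities is easy. Adversarial random forests (ARFs), due to Watson et al. (2023), try to reduce the first problem to the second. A forest learns to separate real from synthetic data until the features look independent inside its leaves. The estimator FORDE then fits each marginal in each leaf and averages over trees. The result is a mixture of products, which can be sampled and marginalized exactly.

The main theorem of Watson et al. (their Thm. 2) states that FORDE is $L_2$-consistent. It assumes a twice differentiable density bounded away from zero and infinity, a Lipschitz condition on every round of training, and regular trees. It gives no rate. It therefore leaves open how much local independence helps against the curse of dimensionality, and for which distributions.

We answer this question with matching upper and lower bounds. The exponent depends on one parameter of the dependence graph, its fractional vertex cover number. If all dependence passes through a single feature, the optimal rate is $n^{-4/5}$ in every dimension. If the $d$ features form independent pairs, it is $n^{-8/(8+d)}$, no better than when all features interact.

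We review earlier work in Sect. 2 and define the estimator in Sect. 3. Results are stated in Sect. 4 and illustrated in Sect. 5. Sect. 6 discusses their limits, and Sect. 7 concludes. Proofs are in Appx. A.

## 2 RELATED WORK

That averaging shifted partitions reduces bias is an old idea (Scott, 1985). Arlot and Genuer (2014) developed it for purely random forests, and Mourtada et al. (2020) obtained minimax rates up to smoothness two for Mondrian forests. Hang (2019) and Wen and Hang (2022) give rates for ensembles of histogram density estimators. All of these have constant leaves. In regression, higher smoothness has been reached by debiasing (Cattaneo et al., 2023) and by polynomial leaves (Zhang et al., 2024). Randrianarisoa (2020) reaches it for univariate densities with a Bayesian ensemble. Vu and Watson (2026) prove minimax rates for greedy regression forests under spectral conditions. None of these results covers leaves that are products of nonparametric marginals, and we know of no published rate for FORDE.

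A second literature studies densities that factorize over a graph. Vandermeulen et al. (2024a) give rates in terms of graph resilience, while Vandermeulen et al. (2024b) and Kwon et al. (2025) give rates in terms of clique size. Those results describe what suitably designed estimators can achieve. We find that FORDE is governed by a different parameter.

Several of our tools are borrowed. The argument that regular splits shrink leaves goes back to Devroye et al. (1996, Ch. 20) and Meinshausen (2006). Bettinger et al. (2026) constrain leaf shapes to obtain optimal regression rates. Lin and Jeon (2006) bound forest variance from below with a logarithmic loss like ours. Fractional vertex covers are used to choose grid shapes in parallel databases (Beame et al., 2017).

## 3 BACKGROUND

Let $P$ have density $p$ on $\mathcal X=[0,1]^d$, with $d\ge2$ fixed. We observe independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ from $P$, each of size $n$. They are used for trees, marginals and leaf probabilities, respectively. Write $\|\cdot\|$ for the $L_2$ norm and $\mathrm{MISE}(p,q)=\mathbb E\|p-q\|^2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$ and on the constants in our assumptions, but not on $n$ or the trees.

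A tree $T$ partitions $\mathcal X$ into boxes $A$, its leaves, with side lengths $h_j=h_j(A)$ and volume $|A|$. An ARF starts with synthetic data drawn from the product of the empirical marginals of $\mathcal D_1$. Each round trains a forest to tell real from synthetic points, and then redraws the synthetic points from the marginals within its leaves. The output is a forest $T_1,\dots,T_B$ from one of the rounds.

Let $f_{A,j}$ be the density of $X_j$ given $X\in A$, with the $j$th side of $A$ rescaled to $[0,1]$. Let $\hat f_{A,j}$ be a density estimating it from the $m$ points of $\mathcal D_2$ in $A$, and let $q_A$ be the corresponding product density on $A$. With $P_n$ the empirical measure of $\mathcal D_3$, FORDE is
$$q=\frac1B\sum_{t=1}^B q_{T_t},\qquad q_T=\sum_{A\in T}P_n(A)\,q_A .$$
We write $\Pi_Tp$ for the version of $q_T$ built from the true $P(A)$ and $f_{A,j}$.

Unless stated otherwise, $\hat f_{A,j}$ is a kernel density estimate (KDE) of order $r$ and bandwidth $b\in(0,1]$. Put $J=\lceil h_j/b\rceil$ and $\kappa=(r+1)^2$, and take a kernel on $[0,1]^2$ with
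$$|K_J(t,u)|\le\kappa J\,\mathbf 1\{|t-u|\le 1/J\},\qquad \int_0^1K_J(t,u)u^k\,du=t^k\quad(0\le k\le r).$$
One example is the Legendre projection kernel on a subinterval of length $1/J$ containing $t$. Let $\tilde f(t)$ be the mean of $K_J(t,\cdot)$ over the rescaled observations. Set $\hat f=(\tilde f-c)_+$, with $c$ chosen to make the integral one. This is the $L_2$ projection of $\tilde f$ onto the densities (cf. Glad et al., 2003). If $m<J$, set $\hat f=1$.

For positive continuous $p$, put $\ell=\log p$. The *dependence graph* $G=([d],E)$ joins $i$ and $j$ unless $X_i$ and $X_j$ are independent given the other features. Thus $ij\notin E$ exactly when all mixed differences of $\ell$ in coordinates $i,j$ vanish. Its *fractional vertex cover number* is
$$\tau^*=\min\Big\{\sum_j c_j:\ c_j\ge0,\ \ c_i+c_j\ge1\text{ for all }ij\in E\Big\}\le \frac d2 .$$

## 4 CONVERGENCE OF ADVERSARIAL RANDOM FORESTS

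We begin with consistency. The following assumptions apply only where they are invoked.

- **(A1)** The density $p$ is bounded away from $0$ and $\infty$.
- **(A2)** The number of rounds is bounded and $r$ is fixed. Each tree is grown on $s$ points drawn without replacement from $\mathcal D_1$ and $s$ synthetic points. Let $\nu$ be their empirical measure. For fixed $\pi,\gamma>0$:
  - (i) given these points, the tree so far and the decision to split a node, each feature is chosen with probability at least $\pi$;
  - (ii) each child gets at least a fraction $\gamma$ of its parent's points;
  - (iii) every leaf has $\nu(A)\le\lambda_n$, where $\lambda_n\to0$;
  - (iv) there are at most $L_n$ leaves, where $L_n/(nb)\to0$.

Conditions (i) and (ii) are those of Watson et al. Condition (iii) replaces their requirement that the number of leaves diverge, which would allow a leaf of constant mass to remain unsplit.

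Watson et al. distinguish errors of coverage, density and convergence. The first two make up $q_T-\Pi_Tp$. To bound them, define
$$V(T)=\sum_{A\in T}\max_j\lceil h_j/b\rceil,\qquad \delta(T)^2=\sum_{A\in T}|A|\sum_j\|K_Jf_{A,j}-f_{A,j}\|^2 .$$

**Lemma 1 (Estimation error).** *Under (A1), every fixed tree satisfies*
$$\mathbb E\|q_T-\Pi_Tp\|^2\lesssim\kappa^{2d}\big(V(T)/n+\delta(T)^2\big).$$

**Theorem 1 (Universal consistency).** *Under (A2), $\mathbb E\|p-q\|_1\to0$ for every density $p$. If (A1) also holds, then $\mathrm{MISE}(p,q)\to0$.*

No smoothness is needed, either of the density or of the classification problems solved during training.

### 4.1 The Error of Local Independence

To obtain rates we assume the following.

- **(A3)** $\ell$ lies in a fixed ball of the Hölder space $C^\beta(\mathcal X)$, $\beta>0$. That is, its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded, and those of order $k$ are $(\beta-k)$-Hölder.

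This implies (A1). We measure the dependence left inside the leaves by
$$W_a(T)=\sum_{A\in T}|A|\sum_{ij\in E}(h_ih_j)^{\min(a,2)} .$$

We also use a step applied after training, which we call *jittering*. Fix a Lipschitz probability density $w$ on the circle $\mathbb R/\mathbb Z$. Fix an increasing bijection $\phi$ of $[0,1]$ whose extension by constants to $\mathbb R$ has a Lipschitz derivative. For example, take $w=1$ and $\phi(t)=3t^2-2t^3$. The jittered tree $\tilde T$ is built as follows.

1. Draw $\xi_1,\dots,\xi_d\in[0,1)$ independently from $w$.
2. Translate every leaf by $\xi$, cut it along the hyperplanes $x_j=1$, and reduce the pieces modulo one.
3. Apply $\phi$ to each coordinate.

The map $\phi$ removes boundary bias. Each leaf becomes at most $2^d$ boxes, and the result is again a tree. Trees are jittered independently, before FORDE is fitted.

**Lemma 2 (Approximation error).** *Under (A3), every fixed tree satisfies*
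$$\|p-\Pi_Tp\|^2\lesssim W_\beta(T),\qquad \|p-\mathbb E\,\Pi_{\tilde T}p\|_\infty\lesssim W_{\beta/2}(T).$$
*Let bars denote averages over $T_1,\dots,T_B$, and let $\delta=\sup_T\delta(T)$. Conditionally on any trained forest,*
$$\mathrm{MISE}(p,q)\lesssim\kappa^{2d}\Big(\frac{\bar V}{n}+\delta^2\Big)+\begin{cases}\bar W_\beta&\text{without jittering},\\[2pt] \bar W_{\beta/2}^{\,2}+\bar W_\beta/B&\text{with jittering}.\end{cases}\tag{1}$$

Bound (1) places no restriction on the split criterion or the number of rounds.

### 4.2 Optimal Rates

For $\eta\in(0,1]^d$, call a forest *$\eta$-regular* if every leaf has $\eta_j/4\le h_j\le\eta_j$ for all $j$. Any ARF can be made $\eta$-regular. Allow a split on feature $j$ only when $h_j>\eta_j$ and both children keep length at least $\eta_j/4$, and split until no feature is eligible. The discriminator chooses freely among the allowed splits.

Our lower bound applies to general leaf estimators. Let $\mathcal W$ denote the 1-Wasserstein distance.

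- **(A4)** For each $A$ and $j$ there is a density $f^*_{A,j}$ with bounded logarithm such that, for all $m\le n$,
$$\int(f_{A,j}-f^*_{A,j})\log f^*_{A,j}\ge0,\qquad \mathbb E\big[\mathcal W(\hat f_{A,j},f^*_{A,j})\mid m\big]\le\frac{\Gamma}{\sqrt{m+1}}.$$
Here $\Gamma\ge1$ is at most a fixed power of $\log n$.

Taking $f^*=f$ covers every estimator with nearly root-$m$ Wasserstein risk, including an oracle that returns the true marginals. The condition also covers misspecified maximum likelihood in exponential families with bounded parameters, such as truncated Gaussians (see Appx. A.4).

**Theorem 2 (Exact rate).** *Let $p$ be positive and real analytic on a neighborhood of $\mathcal X$, with $E\ne\emptyset$. The following hold for a constant $C$ and all large $n$.*

*(a) Take $r=\lceil\log n\rceil$ and $b=1/\log n$. There is an $\eta$, depending only on $n$ and $G$, such that every $\eta$-regular ARF with $B\ge\sqrt n$ trees satisfies, after jittering,*
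$$\mathrm{MISE}(p,q)\le n^{-4/(4+\tau^*)}(\log n)^{C}.$$
*These leaf estimators satisfy (A4).*

*(b) Under (A4), every forest chosen independently of $(\mathcal D_2,\mathcal D_3)$, with any number of trees, satisfies*
$$\mathrm{MISE}(p,q)\ge n^{-4/(4+\tau^*)}(\log n)^{-C}.$$

*(c) For a single tree, both bounds hold with $n^{-2/(2+\tau^*)}$ in place of $n^{-4/(4+\tau^*)}$. The upper bound needs no jittering, and the lower bound does not need (A4).*

The exponent has a geometric explanation. A leaf is within $\varepsilon$ of independence when $h_ih_j\lesssim\varepsilon$ on every edge. Writing $h_j=\varepsilon^{c_j}$ shows that the largest such leaf has volume of order $\varepsilon^{\tau^*}$. Jittering reduces the bias from $\varepsilon$ to $\varepsilon^2$. Further cancellation is impossible, because the errors of all trees have the same sign when integrated against $\log p$. Balancing $\varepsilon^4$ against the variance $\varepsilon^{-\tau^*}/n$ gives the rate.

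The same upper bound handles finite smoothness, and the tuning can be learned.

**Theorem 3 (Minimax rates and adaptation).** *(a) Assume (A3) with $\beta\le4$, take $r=3$, and put $D=\min(d,2\tau^*+1)$. For suitable $\eta$ and $b$, every $\eta$-regular ARF with $B\ge\sqrt n$ trees satisfies, after jittering,*
$$\mathrm{MISE}(p,q)\lesssim n^{-2\beta/(2\beta+D)}.$$
*For $\beta\le2$ this also holds without jittering, for every $B$.*

*(b) Given a fourth sample of size $n$, one procedure attains the rates of (a) and of Thm. 2(a) without knowing $\beta$ or $G$.*

The minimax MISE over the class (A3) has order $n^{-2\beta/(2\beta+d)}$ (see Yang and Barron, 1999). Since $D\le d$, FORDE is minimax optimal for every $\beta\le4$, with no logarithmic loss. In the twice differentiable setting of Watson et al., the shape constraint and a suitable bandwidth already give $n^{-4/(4+d)}$.

## 5 EXAMPLES

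Thm. 2 gives the following rates, up to logarithms.

| Dependence graph | $\tau^*$ | Best tree | Best forest |
|---|---|---|---|
| Star | $1$ | $n^{-2/3}$ | $n^{-4/5}$ |
| $k\le d/2$ hubs joined to all features | $k$ | $n^{-2/(2+k)}$ | $n^{-4/(4+k)}$ |
| Independent pairs or Markov chain, $d$ even | $d/2$ | $n^{-4/(4+d)}$ | $n^{-8/(8+d)}$ |
| Complete | $d/2$ | $n^{-4/(4+d)}$ | $n^{-8/(8+d)}$ |

Sparsity alone does not help. What matters is whether a few features touch all the edges. Watson et al. simulate a ten-dimensional Gaussian with covariance $0.9^{|i-j|}$, which is a Markov chain. Restricted to a box, it has $\tau^*=5$ and optimal rate $n^{-4/9}$.

## 6 DISCUSSION

Thm. 2 describes FORDE rather than the estimation problem itself. Other estimators converge faster on analytic densities, and the clique rates cited in Sect. 2 are faster on many sparse graphs. The theorem measures the cost of fitting product leaves separately in each tree, a cost that no split criterion can remove.

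Our results have limits. The optimal rates use shape constraints and, in most cases, jittering. We do not claim them for unconstrained Gini splits. We split the sample, and the proof of Thm. 2(b) relies on the independence of $\mathcal D_3$. Condition (A4) does not cover every possible leaf estimator. Constants and logarithmic factors grow with $d$. Finally, we do not claim that $D$ in Thm. 3 is optimal for each graph.

## 7 CONCLUSION

We have shown that FORDE is universally consistent, that it attains minimax rates up to smoothness four, and that its best rate on an analytic density is set by a fractional vertex cover. It remains open to find the exact exponent for every graph at finite smoothness, and to design a greedy split rule that learns the optimal leaf shape directly.

## A PROOFS

We use three elementary facts. First, under (A1) the functions $f_{A,j}$ and $\Pi_Tp$ are uniformly bounded away from $0$ and $\infty$. Second, a binomial leaf count satisfies
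$$\mathbb E\frac1{m+1}\le\min\Big(1,\frac1{(n+1)P(A)}\Big).\tag{2}$$
Third, if $g$ is a product density on a leaf $A$ and $a\ge0$, then
$$\int_A|p-\Pi_Tp|\le2(d+1)\int_A|p-ag|.\tag{3}$$
To see this, let $e$ be the integral on the right. Then $|a-P(A)|\le e$, so $P(A)\|p(\cdot\mid A)-g\|_1\le2e$. Marginalization contracts $L_1$ distance, and the distance between product densities is at most the sum of the distances between their factors. Hence $\int_A|\Pi_Tp-P(A)g|\le2de$, and (3) follows.

### A.1 Proof of Lemma 1

Fix a leaf and condition on $m$. Suppose $m\ge J$. Since $\|K_J(\cdot,u)\|^2\le2\kappa^2J$, we have $\mathbb E\|\tilde f-K_Jf\|^2\le2\kappa^2J/m$. The bounded differences inequality extends this to
$$\big(\mathbb E\|\tilde f-K_Jf\|^{2d}\big)^{1/d}\lesssim\kappa^2J/m .$$
Projection onto the convex set of densities does not increase the distance to $f$. Also $\|K_Jf\|_\infty\lesssim\kappa$. Therefore
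$$\big(\mathbb E\|\hat f-f\|^{2d}\big)^{1/d}\lesssim\min\Big(\kappa^2,\ \frac{\kappa^2J}{m+1}+\|K_Jf-f\|^2\Big).\tag{4}$$
This also holds for $m<J$, because then $\|\hat f-f\|\lesssim1\le J/(m+1)$.

The $L_2$ norm of a tensor product is the product of the norms. Replacing one factor at a time and applying Hölder's inequality with (4) gives $\mathbb E\|\otimes_j\hat f_{A,j}\|^2\lesssim\kappa^{2d}$ and
$$\mathbb E\|\otimes_j\hat f_{A,j}-\otimes_jf_{A,j}\|^2\lesssim\kappa^{2d}\sum_j\Big(\frac{\lceil h_j/b\rceil}{m+1}+\|K_Jf_{A,j}-f_{A,j}\|^2\Big).$$
Undoing the rescaling,
$$\|q_T-\Pi_Tp\|^2\le\sum_A\frac2{|A|}\Big[(P_n(A)-P(A))^2\|\otimes_j\hat f_{A,j}\|^2+P(A)^2\|\otimes_j\hat f_{A,j}-\otimes_jf_{A,j}\|^2\Big].$$
Take expectations, using independence of the samples, $\operatorname{Var}P_n(A)\le P(A)/n$, $P(A)\lesssim|A|$ and (2). ∎

### A.2 Proof of Thm. 1

By convexity it suffices to bound the risk of each tree.

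*Leaves shrink.* Consider a tree in a fixed round. Let $\theta=-\log_2(1-\pi\gamma)\in(0,1)$ and $\Phi_j=\sum_A\nu(A)^{1-\theta}h_j(A)$. A split on another feature multiplies a node's term by at most $2^\theta$. A split on feature $j$ multiplies it by at most $(1-\gamma)^{1-\theta}\le2^\theta(1-\gamma)$. The expected multiplier is thus at most $2^\theta(1-\pi\gamma)=1$. So $\Phi_j$ is a supermartingale as the tree grows, and $\mathbb E\Phi_j\le1$ at the end.

Boxes have VC dimension $2d$. By the relative VC inequality (Boucheron et al., 2005, Thm. 5.1), with probability at least $1-1/s$ every box satisfies $P(A)\le2P_s(A)+O(\log(2s)/s)$. Here $P_s\le2\nu$ is the empirical measure of the real subsample. Leaves have $1/(2s)\le\nu(A)\le\lambda_n$. On this event, therefore,
$$P(A)\lesssim\big(\lambda_n^\theta+s^{-\theta}\log(2s)\big)\,\nu(A)^{1-\theta}.$$
Since $\lambda_n\to0$ forces $s\to\infty$, we get $\mathbb E\sum_AP(A)\operatorname{diam}(A)\to0$. Summing over the boundedly many rounds gives the same conclusion for the returned tree.

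Let $H_Tp$ equal $P(A)/|A|$ on each leaf $A$. For any Lipschitz function $g$ and any $t>0$,
$$\|p-H_Tp\|_1\le2\sum_{\operatorname{diam}(A)>t}P(A)+2\|p-g\|_1+t\operatorname{Lip}(g).$$
Lipschitz functions are dense in $L_1$, so $\mathbb E\|p-H_Tp\|_1\to0$.

*$L_1$ risk.* Leaves with $P(A)=0$ may be ignored. Marginalization gives
$$\sum_AP(A)\|f_{A,j}-1\|_1\le\|p-H_Tp\|_1.\tag{5}$$
The functions $\hat f$ and $\tilde f_+$ are ordered pointwise, so $\|\hat f-\tilde f_+\|_1=|1-\int\tilde f_+|$. Hence $\|\hat f-1\|_1\le2\|\tilde f-1\|_1$. The operator $K_J$ preserves constants and has $L_1$ norm at most $2\kappa$. Thus
$$\mathbb E\big[\|\hat f-1\|_1\mid m\big]\lesssim\|f-1\|_1+\sqrt{J/(m+1)}.$$
Sum over features and leaves, and use $\mathbb E|P_n(A)-P(A)|\le\sqrt{P(A)/n}$. By (2), (5) and Cauchy–Schwarz,
$$\mathbb E\big[\|q_T-H_Tp\|_1\mid T\big]\lesssim\|p-H_Tp\|_1+\sqrt{V(T)/n}.$$
Since $V(T)\le2L_n/b$, the first claim follows.

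*$L_2$ risk.* Under (A1), boundedness and (3) give $\|p-\Pi_Tp\|^2\lesssim\|p-H_Tp\|_1$. Likewise $\|K_Jf-f\|^2\lesssim\|K_Jf-f\|_1\lesssim\|f-1\|_1$, so (5) gives $\delta(T)^2\lesssim\|p-H_Tp\|_1$. Apply Lemma 1. ∎

### A.3 Proof of Lemma 2

We may assume $\beta\le4$.

*An exact formula.* Fix a box $I=\prod_jI_j$ with side lengths $h_j$, and a point $x\in I$. Let $\varrho_I(x)$ be the value of $\Pi_Tp(x)/p(x)$ when $I$ is a leaf of $T$. Define the remainder of the anchored decomposition (Kuo et al., 2010) of $\ell$ at $x$:
$$R(y)=\ell(y)-\ell(x)-\sum_j\big[\ell(y_j,x_{-j})-\ell(x)\big].$$
Then $p(y)=p(x)e^{R(y)}\prod_jg_j(y_j)$, where $g_j(t)=p(t,x_{-j})/p(x)$. Let $Z_j=\int_{I_j}g_j$, and let $Y_1,\dots,Y_d$ be independent with densities $g_j/Z_j$ on $I_j$. We have
$$P(I)=p(x)\,\mathbb Ee^{R(Y)}\prod_jZ_j,\qquad \int_{I_{-k}}p(x_k,y_{-k})\,dy_{-k}=p(x)\,\mathbb Ee^{R(x_k,Y_{-k})}\prod_{j\ne k}Z_j .$$
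The product over $k$ of the second expression, divided by $P(I)^{d-1}$, is $\Pi_Tp(x)$. Hence
$$\varrho_I(x)=\frac{\prod_k\mathbb Ee^{R(x_k,Y_{-k})}}{(\mathbb Ee^{R(Y)})^{d-1}} .$$
As $R$ is uniformly bounded, Taylor expansion yields
$$\varrho_I(x)-1=\sum_k\mathbb ER(x_k,Y_{-k})-(d-1)\,\mathbb ER(Y)+O\big(\sup\nolimits_IR^2\big).\tag{6}$$

*One tree.* Write $\Delta_jF(v)=F(y_j,v_{-j})-F(x_j,v_{-j})$ and $y^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_d)$. Telescoping twice gives
$$R(y)=\sum_{i<j}\Delta_i\Delta_j\ell(y^{(i-1)}).\tag{7}$$
Terms with $ij\notin E$ vanish. For an edge, name its ends so that $h_i\le h_j$. Its term is $O(h_i^\beta)$ if $\beta\le1$, and $O(h_ih_j^{\min(\beta,2)-1})$ otherwise. In both cases,
$$\sup\nolimits_IR^2\lesssim\sum_{ij\in E}(h_ih_j)^{\min(\beta,2)}.\tag{8}$$
By (6), $|\varrho_I-1|\lesssim\sup_I|R|$. Integrating over leaves proves the first bound.

*A jittered tree.* Fix an interior point $x$, and write $x_j=\phi(u_j)$. The point $z=u-\xi\bmod1$ has density $\prod_jw(u_j-z_j)$. Suppose it lies in the leaf $A=\prod_j[a_j,a_j+h_j]$ of $T$, and write $z_j=a_j+U_jh_j$. Then the leaf $I$ of $\tilde T$ containing $x$ has sides
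$$I_j=\big[\phi(u_j-U_jh_j),\ \phi(u_j+(1-U_j)h_j)\big],$$
of length $O(h_j)$. Put $w_j=w(u_j-a_j-U_jh_j)$. Changing variables,
$$\frac{\mathbb E\,\Pi_{\tilde T}p(x)}{p(x)}-1=\sum_{A\in T}|A|\;\mathbb E\Big[(\varrho_I(x)-1)\prod_jw_j\Big],\tag{9}$$
where on the right the $U_j$ are independent and uniform on $[0,1]$.

Fix $A$ and insert (6). The law of $Y_j$ depends only on $x$ and $I_j$, so the pairs $(U_j,Y_j)$ are independent. For a univariate function $g$, put $D_jg=\mathbb E[w_j(g(Y_j)-g(x_j))]$. Clearly $|D_jg|\lesssim\|g\|_\infty$. We claim that
$$|D_jg|\lesssim h_j^\alpha\|g\|_{C^\alpha}\qquad(0<\alpha\le\min(\beta,2)).\tag{10}$$
For $\alpha\le1$ this follows from $|Y_j-x_j|\lesssim h_j$. For $\alpha>1$ the density $p$ is Lipschitz, so $\mathbb E[Y_j\mid U_j]$ is within $O(h_j^2)$ of the midpoint of $I_j$. Since $\phi'$ is Lipschitz on all of $\mathbb R$,
$$\mathbb E[Y_j-x_j\mid U_j]=\phi'(u_j)(\tfrac12-U_j)h_j+O(h_j^2).$$
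The leading term has mean zero, and $w_j$ is constant up to $O(h_j)$. Thus $\mathbb E[w_j(Y_j-x_j)]=O(h_j^2)$. Expanding $g$ to first order at $x_j$ proves (10).

By (7), the linear terms of (6) are sums of mixed differences over edges. Take one that is not identically zero, with $h_i\le h_j$, and condition on the pairs $(U_k,Y_k)$ for $k\ne i,j$. Its contribution to the expectation on the right of (9) is a bounded multiple of $D_iD_jF$, where $F$ is a bivariate section of $\ell$.

If $\beta\le2$, apply (10) in coordinate $i$ and the sup-norm bound in coordinate $j$ to get $O(h_i^\beta)$. If $2<\beta\le4$, the function $t\mapsto D_jF(t,\cdot)$ and its first two derivatives are $O(h_j^{\beta-2})$, by (10) with $\alpha=\beta-2$. Applying (10) with $\alpha=2$ then gives $O(h_i^2h_j^{\beta-2})$.

Both bounds are $O((h_ih_j)^{\beta/2})$. By (8), the remainder in (6) is $O(\sum_{E}(h_ih_j)^{\beta/2})$ as well. Summing in (9) proves the second bound.

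*The forest.* Without jittering, (1) follows from the first bound, Lemma 1 and convexity. With jittering, each leaf gives at most $2^d$ boxes with sides $O(h_j)$. So $V(\tilde T)\lesssim V(T)$ and $W_\beta(\tilde T)\lesssim W_\beta(T)$. The functions $\Pi_{\tilde T_t}p$ are independent given the trained forest. Their average therefore has squared bias $O(\bar W_{\beta/2}^{\,2})$ and variance $O(\bar W_\beta/B)$. Lemma 1 bounds the remaining error. ∎

### A.4 Proof of Thm. 2

**Upper bounds.** Analyticity gives $|\partial_j^kp|\lesssim M^kk!$ on $\mathcal X$ for some $M$ and all $k$. The function $f_{A,j}$ is a bounded multiple of an average of rescaled sections of $p$, so $|f_{A,j}^{(k)}|\lesssim(Mh_j)^kk!$. The kernel reproduces Taylor polynomials of degree $r$, and $h_j/J\le b$. Hence, for large $n$,
$$\|K_Jf_{A,j}-f_{A,j}\|_\infty\lesssim\kappa(Mb)^{r+1}\le1/n.$$
Together with (4) and $\mathcal W(\hat f,f)\le\|\hat f-f\|$, this gives (A4) with $f^*=f$ and $\Gamma=O(\log^3n)$.

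Let $(c_j)$ be an optimal fractional cover, and set $\eta_j=\varepsilon^{c_j}$. An $\eta$-regular tree has $W_2\lesssim\varepsilon^2$ and $V\lesssim\varepsilon^{-\tau^*}\log n$. Use (1) with $\beta=4$. With jittering,
$$\mathrm{MISE}(p,q)\lesssim\varepsilon^4+\frac{\varepsilon^2}{B}+\frac{(\log n)^{4d+1}}{n\,\varepsilon^{\tau^*}} .$$
Taking $\varepsilon=n^{-1/(4+\tau^*)}$ proves (a), since $B\ge\sqrt n\ge\varepsilon^{-2}$. Without jittering, the first two terms are replaced by $\varepsilon^2$. Taking $\varepsilon=n^{-1/(2+\tau^*)}$ proves the upper bound in (c).

**Large leaves retain dependence.** We show that there is a cube $Q$ such that
$$\int_A|\ell-a|\gtrsim|A|^{1+1/\tau^*}\tag{11}$$
for every box $A$ meeting $Q$ and every additive function $a(x)=\sum_ja_j(x_j)$.

For $ij\in E$, the analytic function $\partial_i\partial_j\ell$ is not identically zero. So there is a cube $Q'\subset\mathcal X$ on which all these functions are bounded away from zero. Let $Q$ be the concentric cube of half the width. If $A$ meets $Q$, the box $A'=A\cap Q'$ has sides $h_j'\gtrsim h_j$.

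Take the mixed difference of $\ell-a$ along an edge $ij$, with steps $h_i'/2$ and $h_j'/2$. It annihilates $a$, so its absolute value is $\gtrsim h_i'h_j'$. Integrate over the quarter of $A'$ that is lowest in coordinates $i$ and $j$. The four translates of this quarter tile $A'$, so $\int_A|\ell-a|\gtrsim|A|h_ih_j$.

It remains to check that $H=\max_{ij\in E}h_ih_j$ is at least $|A|^{1/\tau^*}$. This is clear if $H=1$. Otherwise $c_j=\log h_j/\log H$ is a fractional cover, and $|A|=H^{\sum_jc_j}\le H^{\tau^*}$. This proves (11).

**Lower bound for forests.** Write $\mathcal E=\mathrm{MISE}(p,q)^{1/2}$, which we may assume finite. Let $A_t(y)$ be the leaf containing $y$ in the $t$th tree, after any jittering. Define
$$\mathcal A=\mathbb E\,\frac1B\sum_t\int_Q|A_t(y)|^{2/\tau^*}dy,\qquad \mathcal S=\mathbb E\,\frac1B\sum_t\int_{\mathcal X}\big(1+n|A_t(y)|\big)^{-1/2}dy .$$
Comparing each leaf volume with $n^{-\tau^*/(4+\tau^*)}$ shows that
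$$\mathcal A+\mathcal S\gtrsim n^{-2/(4+\tau^*)}.\tag{12}$$
We bound $\mathcal S$ through the variance and $\mathcal A$ through the bias.

*Variance.* Condition on everything except $\mathcal D_3$. Then $q$ is the sample mean over $y\in\mathcal D_3$ of the densities $g_y=B^{-1}\sum_tq_{A_t(y)}$. With $\bar q$ its conditional mean, the conditional risk is
$$\|\bar q-p\|^2+\frac1n\Big(\int\|g_y\|^2p(y)\,dy-\|\bar q\|^2\Big).$$
Since $\|\bar q\|^2\le2\|\bar q-p\|^2+2\|p\|^2$, for $n\ge2$ we obtain
$$\frac1n\,\mathbb E\int\|g_y\|^2dy\lesssim\mathcal E^2+\frac1n.\tag{13}$$

Give each leaf a shape $e$, where $e_j=\min(\lfloor\log_2(1/h_j)\rfloor,\lceil\log_2n\rceil)$, and put $v_e=2^{-\sum_je_j}$. There are $O(\log^dn)$ shapes. All leaves of shape $e$ containing $y$ lie in one box of volume $2^dv_e$. If they make up a fraction $\omega$ of the $A_t(y)$, then $g_y$ puts mass at least $\omega$ on that box. So $\|g_y\|\ge\omega(2^dv_e)^{-1/2}$.

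Each such leaf has $1+n|A|\ge2^{-d}nv_e$, because either $|A|\ge2^{-d}v_e$ or $v_e\le1/n$. Each shape therefore contributes at most $2^d\|g_y\|/\sqrt n$ to $B^{-1}\sum_t(1+n|A_t(y)|)^{-1/2}$. Summing over shapes and using (13),
$$\mathcal S\lesssim(\log n)^d\,(\mathcal E+n^{-1/2}).\tag{14}$$

*Bias.* Let $q_A^*$ be the product density on $A$ built from the $f^*_{A,j}$, and let $p_T^*=\sum_AP(A)q_A^*$. The function $\log p_T^*$ is additive on each leaf, and $p$ and $p_T^*$ give each leaf the same mass. By (A4),
$$\int(p-p_T^*)\log p_T^*=\sum_AP(A)\sum_j\int(f_{A,j}-f^*_{A,j})\log f^*_{A,j}\ge0 .$$
With $u=\ell-\log p_T^*$, it follows that
$$\int\ell\,(p-p_T^*)\ge\int p\,u\,(1-e^{-u})\gtrsim\int\frac{u^2}{1+|u|}\gtrsim\sum_{A\cap Q\ne\emptyset}|A|^{1+2/\tau^*}.\tag{15}$$
The last step applies Jensen's inequality on each leaf to the convex increasing function $t^2/(1+t)$, and then uses (11).

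Since $\ell$ is Lipschitz, coupling coordinate by coordinate gives $|\int\ell\,(q_A-q_A^*)|\lesssim\sum_j\mathcal W(\hat f_{A,j},f^*_{A,j})$. By (A4) and (2), this has expectation $O(\Gamma(1+n|A|)^{-1/2})$ given the forest. Also, $P_n(A)$ is unbiased and independent of $q_A$ given the forest. Averaging (15) over trees therefore yields
$$\mathcal A\lesssim\Big|\mathbb E\int\ell\,(p-q)\Big|+\Gamma\mathcal S\lesssim\mathcal E+\Gamma\mathcal S.\tag{16}$$

Combining (12), (14) and (16),
$$n^{-2/(4+\tau^*)}\lesssim\Gamma(\log n)^d\,(\mathcal E+n^{-1/2}).$$
The term $n^{-1/2}$ is negligible because $\tau^*\ge1$. This proves (b).

**Lower bound for one tree.** Condition on a tree with $L$ leaves. Cauchy–Schwarz on each leaf gives
$$\mathbb E\|p-q\|^2\ge\sum_A\frac{P(A)(1-P(A))}{n|A|}\gtrsim\frac{L-1}n .$$
Both $p$ and $\Pi_Tp$ are bounded below, so $|p-\Pi_Tp|\gtrsim|\ell-\log\Pi_Tp|$. By (3), (11) and Cauchy–Schwarz, $\int_A(p-q)^2\gtrsim|A|^{1+2/\tau^*}$ for each leaf meeting $Q$. Since $L=\int|A_1(y)|^{-1}dy$,
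$$\mathbb E\|p-q\|^2+\frac1n\gtrsim\int_Q\Big(|A_1(y)|^{2/\tau^*}+\frac1{n|A_1(y)|}\Big)dy\gtrsim n^{-2/(2+\tau^*)}.$$
This completes (c). ∎

**Maximum likelihood satisfies (A4).** Let $f_\vartheta\propto e^{\vartheta\cdot S}$ be a minimal exponential family on $[0,1]$ with bounded $S$. Let $\vartheta$ range over a compact convex set containing $0$. Truncated Gaussians and their limits correspond to $S(t)=(t,t^2)$. Take $f^*=f_{\vartheta^*}$, where $\vartheta^*$ maximizes the expected log-likelihood under $f$. First-order optimality in the direction of $0$ gives
$$\int(f-f^*)\log f^*=\vartheta^*\cdot\int S\,(f-f^*)\ge0.$$
The log-partition function is strongly convex on the parameter set. So the maximizer is a Lipschitz function of the mean of $S$, and $\mathbb E\,\mathcal W(\hat f,f^*)\lesssim\mathbb E|\hat\vartheta-\vartheta^*|\lesssim(m+1)^{-1/2}$.

### A.5 Proof of Thm. 3

(a) Taylor expansion as in Appx. A.4 gives $\delta\lesssim b^\beta$. Set $b=n^{-1/(2\beta+D)}$. If $D=d$, take $\eta_j=b$. Otherwise take $\eta_j=b^{2c_j}$ for an optimal fractional cover $(c_j)$. In both cases $V\lesssim b^{-D}$, and $\eta_i\eta_j\le b^2$ on every edge. Hence $W_\beta\le W_{\beta/2}\lesssim b^\beta$, and $W_\beta\lesssim b^{2\beta}$ when $\beta\le2$. Since $\sqrt n\ge b^{-\beta}$, both claims follow from (1).

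(b) We use minimum distance selection (cf. Devroye and Lugosi, 2001). Let $b$ and each $\eta_j$ range over the powers of two in $[1/n,1]$, and let $r\in\{3,\lceil\log n\rceil\}$. For each choice, fit an $\eta$-regular ARF with $\lceil\sqrt n\rceil$ trees and jitter it. This gives $N=O(\log^{d+1}n)$ candidates $q_k$. Each tuning used above is matched within a factor of two, which leaves its rate unchanged.

Let $P_n'$ be the empirical measure of the fourth sample. Let $\Psi$ consist of the functions $(q_k-q_l)/\|q_k-q_l\|$ with nonzero denominator. Choose $\hat k$ to minimize
$$\sigma_k=\max_{\psi\in\Psi}\Big|\int\psi\,q_k-\int\psi\,dP_n'\Big| .$$
Put $\zeta=\max_{\psi\in\Psi}|\int\psi\,d(P_n'-P)|$. For every $k$,
$$\|q_{\hat k}-q_k\|\le\sigma_{\hat k}+\sigma_k\le2\sigma_k\le2\|q_k-p\|+2\zeta .$$
Each $\psi$ has unit norm, so $\mathbb E\zeta^2\le N^2\|p\|_\infty/n$. Therefore
$$\mathrm{MISE}(p,q_{\hat k})\le18\min_k\mathrm{MISE}(p,q_k)+8N^2\|p\|_\infty/n .$$
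The last term is of smaller order than each claimed rate. ∎
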